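\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbf{C}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\OU}{\mathsf{N}}
\newcommand{\TT}{\mathbb{T}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\E}{\mathbf{E}}

\title{PPT constraints on $k$-extensions of high-dimensional bipartite quantum states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how much the $k$-extendibility test gains, on average, when the extension is required to have positive partial transposes (PPT). We work on $\C^d\otimes\C^d$, with $k\to\infty$ and $k=o(d/\log^2d)$. For permutation-invariant extensions there is no gain at leading order. Even with PPT across every cut, the mean width of the accepted set is equivalent to $(2/\sqrt k)/d$, and random states induced by an environment $\C^s$ start passing the test at $s\sim kd^2/4$. For every large enough fixed $k$, this disproves the upper bound $(\sqrt2/\sqrt k)/d$ stated by Lancien. Bose symmetry alone does not change the asymptotic mean width either. Together, the two constraints do: for Bose-symmetric extensions that are PPT with respect to a single copy, the mean width is equivalent to $(1/\sqrt k)/d$, and the test rejects random-induced states when $s\sim ckd^2$ with $c<1$.
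\end{abstract}

\maketitle

\section{Introduction}

A separable state on $\A\otimes\B$ extends symmetrically to any number of copies of $\B$. Doherty, Parrilo and Spedalieri \cite{DPS} turned this observation into a complete hierarchy of semidefinite tests for separability. Each level comes in several versions, according to the symmetry and the PPT conditions that are asked of the extension.

\begin{definition}
A $k$-extension of a state $\rho$ on $\A\otimes\B$ is a state on $\A\otimes\B_1\otimes\cdots\otimes\B_k$ that is invariant under permutations of the $\B_j$ and has marginal $\rho$ on $\A\otimes\B_1$. It is Bose-symmetric if it is supported on $\A\otimes\Sym^k(\B)$. For $\A\equiv\B\equiv\C^d$, we write
\begin{itemize}
\item $\cE_k$ for the set of states with a $k$-extension,
\item $\cE_k^{\all}$ for those with a $k$-extension that is PPT across every cut of the $k+1$ systems,
\item $\cB_k$ for those with a Bose-symmetric $k$-extension,
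\item $\cB_k^m$ for those with a Bose-symmetric $k$-extension that stays positive when the last $m$ copies are transposed.
\end{itemize}
\end{definition}

The typical performance of these tests was studied by Lancien \cite{L}. For fixed $k$ and $d\to\infty$, she showed that the mean width of $\cE_k$ is equivalent to $(2/\sqrt k)/d$. She also showed that a random state induced by an environment $\C^s$ typically lies outside $\cE_k$ if $s<(k-1)^2d^2/4k$, and inside if $s>Ckd^2\log^2d$. Theorem 4.2 of \cite{L} further states that one PPT condition on the extension, across a balanced cut, lowers the constant $2$ to at most $\sqrt2$. The paper leaves unexplained why PPT conditions speed up entanglement detection.

We determine how far the constant $2$ can be lowered. With permutation invariance only, it cannot be lowered at all for large $k$, whichever PPT conditions are imposed. In particular, \cite[Theorem 4.2]{L} is false for all large $k$. With Bose symmetry, transposing a single copy lowers it to exactly $1$. Table \ref{tab} lists the results. They hold, like all asymptotic statements below, along any sequence of pairs $(k,d)$ such that
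\begin{equation}\label{R} k\to\infty\quad\text{and}\quad k\log^2d/d\to0. \end{equation}
This covers the case where $d\to\infty$ first and $k\to\infty$ afterwards.

\begin{table}[h]\caption{Typical performance of the tests in the regime \eqref{R}}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}\hline
set $K$ & $\sqrt k\,d\,w(K)$ & random-induced states, $s\sim ckd^2$\\ \hline
$\cE_k$ and $\cE_k^{\all}$ & $2+o(1)$ & rejected if $c<1/4$, accepted if $c>1/4$\\ \hline
$\cB_k$ & $2+o(1)$ & rejected if $c<1/4$\\ \hline
$\cB_k^1$ & $1+o(1)$ & rejected if $c<1$\\ \hline
$\cB_k^m$, $2\le m\le\lceil k/2\rceil$ & at most $1+o(1)$ & rejected if $c<1$\\ \hline
\end{tabular}
\end{table}

The closest earlier results concern worst-case errors in fixed dimension. Navascu\'es, Owari and Plenio \cite{NOP} proved that Bose symmetry and a balanced PPT condition give trace-norm error $O(1/k^2)$. Zeiss and Berta \cite{ZB} proved that this rate is optimal whenever PPT entanglement exists. Adapting a construction of Strelchuk and Oppenheim \cite{SO}, they also proved that for local dimensions at least $4$ the rate stays $1/k$ for permutation-invariant PPT extensions. These bounds have dimension-dependent constants and do not determine the typical behaviour for $k\ll d$. Sum-of-squares lower bounds for random tensors \cite{HKP} apply to stronger relaxations, but they lose a factor $d^\epsilon$ and so cannot see the constants at stake here.

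Section \ref{s:all} treats permutation-invariant extensions and ends with Theorem \ref{th:all}. Sections \ref{s:up} and \ref{s:low} prove the upper and lower bounds for Bose-symmetric extensions (Theorems \ref{th:up} and \ref{th:low}). Section \ref{s:rand} deals with random-induced states, and Section \ref{s:misc} lists what remains open. The moment estimates are proved in Appendices \ref{a:mom} and \ref{a:words}. They build on the comparison method of Haagerup and Th\o rbj\o rnsen \cite{HT}, on Buchholz's inequalities \cite{Bu1,Bu2}, and on Chapuy's count of trisections \cite{Ch}.

\subsection*{Notation}
We write $\Tr$ for (partial) traces, $\tr$ for their normalized versions, and $\|\cdot\|$ for the operator norm. For random quantities, $O(\cdot)$ and $o(\cdot)$ are meant in probability, and $N\approx N'$ means $\|N-N'\|=o(1)$. If $N$ acts on $\A\otimes\B$, then $N_j$ is its copy on $\A\otimes\B_j$. The projector onto $\A\otimes\Sym^k(\B)$ is $P$, and $F_{ij}$ swaps $\B_i$ and $\B_j$. If $\Gamma$ transposes $\B_i$, then the $F_{ij}^\Gamma/d$, $j\neq i$, are projectors whose pairwise products have norm $1/d$. Hence
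\begin{equation}\label{swap} 0\le\sum_{j\ne i}F_{ij}^\Gamma\le(d+k-2)\,\Id. \end{equation}
The Chebyshev polynomials $U_n$ are defined by $\sum_nt^nU_n(x)=(1+t^2-tx)^{-1}$. They are orthonormal for the semicircular law $\mu_{SC}$ on $[-2,2]$, and $|U_n|\le n+1$ on this interval.

GUE and Ginibre matrices of size $n$ have entries of variance $1/n$. Let $(\sqrt d\,T_\alpha)_{0\le\alpha<d^2}$ be an orthonormal basis of the Hermitian operators on $\B$, with $T_0=\Id/d$. Then $\sum_\alpha T_\alpha^2=\Id$ and $\sum_\alpha T_\alpha\otimes T_\alpha=F/d$. Let $Y_\alpha$ be independent GUE matrices on $\A$, and set
\[ G=\sum_{\alpha\ge0}Y_\alpha\otimes T_\alpha,\qquad G^\circ=\sum_{\alpha\ge1}Y_\alpha\otimes T_\alpha. \]
Then $G$ is a GUE matrix on $\A\otimes\B$ and $\|G-G^\circ\|=O(1/d)$. For a set of states $K$, put $h_K(G)=\sup_{\rho\in K}\Tr(G\rho)$. The mean width of $K$ is $w(K)=\E h_K(G)/\E\|G\|_2\sim\E h_K(G)/d$.

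\subsection*{Preliminary technical lemma}
The following estimate goes back to \cite{HT}. Its short proof is recalled in Appendix \ref{a:mom}.

\begin{lemma}\label{HT}
Consider matrix coefficients of size $e^{o(d)}$. If the $b_\alpha$ are Hermitian and $\sum b_\alpha^2\le\Id$, then $\|\sum Y_\alpha\otimes b_\alpha\|\le2+o(1)$, and this norm is bounded in $L^2$. If the $Z_u$ are independent $d\times d$ Ginibre matrices and the $a_u$ are arbitrary, then
\[ \E\Big\|\sum Z_u\otimes a_u\Big\|\le C\max\Big(\Big\|\sum a_ua_u^\dagger\Big\|,\Big\|\sum a_u^\dagger a_u\Big\|\Big)^{1/2}. \]
\end{lemma}

Set $v^2=k+k(k-1)/d\sim k$ and $S=v^{-1}\sum_jG_j=\sum_\alpha Y_\alpha\otimes b_\alpha$. Here $\sum b_\alpha^2=v^{-2}(k+\sum_{i\ne j}F_{ij}/d)\le\Id$, with equality on $\Sym^k(\B)$. If $\omega$ is a $k$-extension of $\rho$, then $\Tr(G\rho)=(v/k)\Tr(S\omega)$. So for every nonempty $K\subset\cE_k$,
\begin{equation}\label{triv} \sqrt k\,|h_K(G)|\le(v/\sqrt k)\|S\|\le2+o(1). \end{equation}
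The left-hand side is bounded in $L^2$. To estimate $\sqrt k\,d\,w(K)$, it is therefore enough to estimate $\sqrt k\,h_K(G)$ in probability.

\section{Mean width of the set of states with a fully PPT extension}\label{s:all}

\subsection{Strategy}
To saturate \eqref{triv}, one would take as extension a positive polynomial in $S$ that is concentrated near $2$. The difficulty is that partial transposition is not multiplicative. It is multiplicative, however, on products in which each copy of $\B$ is used at most once. We show that powers of $S$ are close in norm to sums of such products, for all cuts simultaneously.

Define the free Wick products of the $Y_\alpha$ by
\[ W_\emptyset=\Id,\quad W_\beta=Y_\beta,\quad W_{\beta\alpha_1\ldots\alpha_n}=Y_\beta W_{\alpha_1\ldots\alpha_n}-\delta_{\beta\alpha_1}W_{\alpha_2\ldots\alpha_n}. \]
Let $\mathcal N(n)$ be the set of non-crossing partitions of $[n]$ into pairs and singletons in which no singleton lies between the two elements of a pair. By induction,
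\[ Y_{\alpha_1}\cdots Y_{\alpha_n}=\sum_{\sigma\in\mathcal N(n)}\delta_\sigma(\alpha)W_{\alpha|\sigma}. \]
Here $\delta_\sigma(\alpha)$ indicates that $\alpha$ is constant on the blocks of $\sigma$, and $\alpha|\sigma$ is the subword of $\alpha$ on the singletons of $\sigma$.

For $I\subset[k]$, let $\Gamma_I$ transpose the $\B_j$ with $j\in I$. Let $T_\alpha^j$ be $T_\alpha$ acting on $\B_j$, transposed if $j\in I$. For a partition $\pi$ of $[n]$ and $\sigma\in\mathcal N(n)$, set
\[ M^I_{\pi,\sigma}=k^{-n/2}\sum_{\ker f=\pi}\ \sum_{\alpha_1,\ldots,\alpha_n\ge1}\delta_\sigma(\alpha)\,W_{\alpha|\sigma}\otimes T_{\alpha_1}^{f(1)}\cdots T_{\alpha_n}^{f(n)}, \]
where $\ker f$ is the partition into level sets of $f:[n]\to[k]$. With $S_I=k^{-1/2}\sum_j(G_j^\circ)^{\Gamma_I}$, we have $S_I^n=\sum_{\pi,\sigma}M^I_{\pi,\sigma}$. We write $\pi\preceq\sigma$ if every block of $\pi$ is a singleton or a pair of $\sigma$.

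\subsection{An operator-norm estimate}
The next statement is proved in Appendix \ref{a:words}.

\begin{proposition}\label{words}
Fix $n$, $\pi$ and $\sigma$.
\begin{enumerate}
\item[(i)] If $\pi\not\preceq\sigma$, then $\max_I\|M^I_{\pi,\sigma}\|=o(1)$.
\item[(ii)] If $\pi\ne\sigma$, then $\|M^\emptyset_{\pi,\sigma}\|=o(1)$.
\end{enumerate}
\end{proposition}

\subsection{Conclusion}

\begin{theorem}\label{th:all}
Assume \eqref{R} and fix $0\le a<2$. With probability tending to $1$,
\[ \frac1{d^2}\Big(\Id+\frac a{\sqrt k}\,G^\circ\Big)\in\cE_k^{\all}. \]
Consequently, $w(\cE_k^{\all})\sim w(\cE_k)\sim(2/\sqrt k)/d$.
\end{theorem}

\begin{proof}
Let $Q_n=\sum_{\pi\preceq\sigma}M^\emptyset_{\pi,\sigma}$, where the sum is over both $\pi$ and $\sigma$. This operator is permutation-invariant, and it is Hermitian by the symmetry $i\mapsto n+1-i$. In each of its terms, a given $\B_j$ carries either at most one $T_\alpha$, or the scalar $\sum_{\alpha\ge1}T_\alpha^2=1-d^{-2}$. So $Q_n^{\Gamma_I}=\sum_{\pi\preceq\sigma}M^I_{\pi,\sigma}$, and Proposition \ref{words}(i) gives
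\begin{equation}\label{mult} \max_I\|Q_n^{\Gamma_I}-S_I^n\|=o(1). \end{equation}

Now take the normalized partial trace over $\B_2,\ldots,\B_k$. The $T_\alpha$ with $\alpha\ge1$ are traceless, so a term vanishes unless $f=1$ on every singleton of $\pi$. Thus $\pi$ has at most one singleton, which forces $\pi=\sigma$. For even $n$, the remaining $\sigma$ are the non-crossing pairings of $[n]$, and each contributes $(1+o(1))\Id$. For odd $n$, they correspond to the non-crossing pairings of $[n+1]$, and each contributes $(1+o(1))G^\circ/\sqrt k$. Hence, with deterministic scalar error terms,
\begin{equation}\label{marg} \tr_{\B_2\ldots\B_k}Q_n=\Big(\int x^n\,d\mu_{SC}+o(1)\Big)\Id+\Big(\int x^{n+1}\,d\mu_{SC}+o(1)\Big)\frac{G^\circ}{\sqrt k}. \end{equation}

Let $q(x)=\sum q_nx^n$ be the multiple of $(x+2)^{2l}$ with $\int q\,d\mu_{SC}=1$. Fix $l$ large and $\epsilon>0$ small, so that $\int xq\,d\mu_{SC}>(1+\epsilon)a$. Put $\omega=\epsilon\,\Id+\sum q_nQ_n$. Since $q\ge0$ on the real line, \eqref{mult} shows that with probability tending to $1$ we have $\omega^{\Gamma_I}\ge0$ for all $I$, including $I=\emptyset$. Up to a full transposition, this covers every cut. By \eqref{marg}, the marginal of $\omega/\Tr\omega$ is $(\Id+a'G^\circ/\sqrt k)/d^2$ with $a'\ge a$. Mixing it with $\Id/d^2$ gives the first claim.

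Since $\tr(GG^\circ)\to1$ and $\tr G=O(d^{-2})$, we get $\sqrt k\,h_{\cE_k^{\all}}(G)\ge a-o(1)$. Together with \eqref{triv}, this gives the second claim.
\end{proof}

\begin{remark}
It follows that $\liminf_{d\to\infty}\sqrt k\,d\,w(\cE_k^{\all})$ tends to $2$ as $k\to\infty$. Indeed, a sequence of counterexamples could be chosen with $d\ge k^2$. The set considered in \cite[Theorem 4.2]{L} contains $\cE_k^{\all}$, so that theorem fails for every large enough $k$. The faulty step is in \cite[Appendix E]{L}, which discards all words containing both transposed and untransposed letters. Some of these words are of leading order. For example, $\E\tr[G_1^2(G_k^{\Gamma})^2]\to1$.
\end{remark}

\section{Adding Bose symmetry: the upper bound}\label{s:up}

We need some information on $S$ restricted to the symmetric subspace. For $0<r\le1$, let $\OU_r$ be the Ornstein--Uhlenbeck operator, which multiplies the $j$-th Wiener chaos of a polynomial in $G$ by $r^j$. Let $\Gamma_\A$ transpose $\A$. The following is proved in Appendix \ref{a:mom}.

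\begin{proposition}\label{cheb}
Fix $r\in(0,1]$ and $\eta,C_0>0$. For $d$ large and all $1\le n\le C_0\log d$, the operator $N=\OU_r^{-1}(PU_n(S))$ satisfies
\[ \E\|N\|+\E\|N^{\Gamma_\A}\|\le C_\eta(e^\eta/r)^n. \]
Moreover, $\E\|\tr_\A PU_n(S)\|\le C_\eta e^{\eta n}d^{-1/2}$.
\end{proposition}

By the last bound, the spectral distribution of $S$ on $\A\otimes\Sym^k(\B)$ converges to $\mu_{SC}$ in probability. Its top eigenvalue is therefore $2+o(1)$, which proves the first part of the next theorem.

\begin{theorem}\label{th:up}
Assume \eqref{R}. Then $w(\cB_k)\sim(2/\sqrt k)/d$. Uniformly in $1\le m\le\lceil k/2\rceil$,
\[ \sqrt k\,h_{\cB_k^m}(G)\le1+o(1)\quad\text{and}\quad w(\cB_k^m)\le\frac{1+o(1)}{\sqrt k}\,\frac1d. \]
\end{theorem}

\begin{proof}
We take $I=\emptyset$ and drop it from the notation of Section \ref{s:all}. Put
\[ M_\pi=\sum_\sigma M_{\pi,\sigma}=k^{-n/2}\sum_{\ker f=\pi}G^\circ_{f(1)}\cdots G^\circ_{f(n)}, \]
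and let $0_n$ be the partition into singletons. Proposition \ref{words}(ii) gives
\begin{equation}\label{Mpi} M_\pi\approx0\ \text{ if }\pi\notin\mathcal N(n),\qquad M_{0_n}\approx M_{0_n,0_n}\approx\sum_\pi M_{\pi,0_n}\approx U_n(S). \end{equation}
To see the last relation, note that the sum equals $\sum_\alpha W_\alpha\otimes b^\circ_{\alpha_1}\cdots b^\circ_{\alpha_n}$, with $b_\alpha^\circ=k^{-1/2}\sum_jT_\alpha^j$. Since $\sum_{\alpha\geq1}(b^\circ_\alpha)^2=\Id+O(k/d)$ and $S_\emptyset\approx S$, these sums satisfy the Chebyshev recursion up to $o(1)$.

For a Bose-symmetric state $\omega$, define $x_n=k^{n/2}\Tr(\omega G^\circ_1\cdots G^\circ_n)$, which is real by symmetry. We have $x_n=(1+o(1))\Tr(\omega M_{0_n})$. So by \eqref{Mpi}, $|x_n|\le n+1+o(1)$ for fixed $n$. Here and below, the error terms are uniform in $\omega$. We claim that the PPT condition implies
\begin{equation}\label{double} x_n^2\le x_{2n}+o(1). \end{equation}
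Iterating then gives $x_1^{2^l}\le2^l+1+o(1)$ for every fixed $l$. Hence $x_1\le1+o(1)$, and the theorem follows.

Suppose first that $m=1$. Let $\Gamma$ transpose $\B_k$, and let $F=F_{k-1,k}$. On operators that act trivially on $\B_k$, the form
\[ \langle N,N'\rangle=\Tr(\omega N^\dagger FN')=\Tr(\omega^\Gamma N^\dagger F^\Gamma N') \]
is positive semidefinite. Bose symmetry means that $F\omega=\omega F=\omega$, so $\langle\Id,\Id\rangle=1$. Take
\[ N=k^{1-n/2}\sum G^\circ_{k-1}G^\circ_{j_1}\cdots G^\circ_{j_{n-1}}, \]
where the sum is over distinct $j_1,\ldots,j_{n-1}\le k-2$. Then $\langle\Id,N\rangle=(1+o(1))x_n$. Moving $F$ to the right of $N$ changes $G^\circ_{k-1}$ into $G_k^\circ$. Counting labellings therefore gives
\[ \langle N,N\rangle=\frac k{k-1}\sum_\pi\Tr(\omega M_\pi). \]
Here $\pi$ runs over the partitions of $[2n]$ into singletons and pairs in which each pair joins a position below $n$ to one above $n+1$. Any such pair encloses the singleton $n$. By \eqref{Mpi}, only $\pi=0_{2n}$ contributes, so $\langle N,N\rangle=x_{2n}+o(1)$. The Cauchy--Schwarz inequality gives \eqref{double}.

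For general $m$, we may pass to a subsequence and assume that $m$ is constant or tends to infinity. In the first case, tracing out $m-1$ copies gives $\cB_k^m\subset\cB^1_{k-m+1}$, and we are done. In the second case, we use the same form with $F=\prod_{j\le n}F_{j,k+1-j}$ and $N=G_1^\circ\cdots G_n^\circ$. This gives $x_n^2\le x_{2n}$ directly.
\end{proof}

\section{Adding Bose symmetry: the matching lower bound}\label{s:low}

\subsection{Strategy}
Equality in \eqref{double} suggests an extension with $x_n=t^n$, that is, a resolvent of $S$. Fix $0<t<1$ and set
\[ \theta=t/v,\qquad L=(1+t^2)\Id-tS=(1+t^2)\Id-\theta\sum_jG_j,\qquad X=PL^{-1}. \]
By \eqref{triv}, $L\ge(1-t)^2-o(1)$, so $X\ge0$ with probability tending to $1$. We will show that $X^\Gamma\ge0$ as well, where $\Gamma$ transposes $\B_k$. Approximating in norm as in Section \ref{s:all} no longer works, because $kP^\Gamma$ has eigenvalues of order $1$ and of order $d$. We use an exact identity instead, which leaves one remainder to be bounded.

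Let $P'$ be the projector onto $\mathcal H=\A\otimes\Sym^{k-1}(\B)\otimes\B_k$. Recall that
\[ kP=P'\Big(\Id+\sum_{j<k}F_{jk}\Big),\qquad(\Tr_{\B_k}P)\otimes\Id=\frac{d+k-1}kP'. \]
Put $\TT(N)=(\tr_{\A\B_k}N)\otimes\Id_{\A\B_k}$, and define
\[ \Sigma=\theta k\,\TT(X),\qquad H=(G_k-\Sigma)X(G_k-\Sigma). \]

\subsection{An operator-norm estimate}

\begin{proposition}\label{twist}
On $\mathcal H$, we have $\theta\Sigma=(t^2/k)(\Id+O(d^{-1/2}))$. Moreover, $\|H^\Gamma\|=O(k^{-1/2})$.
\end{proposition}

\begin{proof}
Write $G_k=\sum_ig_ie_i$, where the $g_i$ are $d^4$ independent standard Gaussians and the $e_i=T_\beta\otimes T_\alpha$ act on $\A\otimes\B_k$. Then $\sum_ie_iNe_i=\TT(N)$. For a matrix-valued function $N$ of $g$, set
\[ \Delta N=\sum_{i,j}e_i\,\big[(g_i-\partial_i)(g_j-\partial_j)N\big]\,e_j. \]
We bound $(\Delta X)^\Gamma$ by decoupling, and then compare $\Delta X$ with $H$.

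\emph{Step 1: truncation.} Let $\widetilde X=P\sum_{n\le C_0\log d}t^nU_n(S)$. For $C_0$ large, the omitted tail of the series is $O(d^{-100})$ on a fixed complex neighbourhood of $[-2,2]$. By Cauchy's formula and \eqref{triv}, $X-\widetilde X$ and all its first and second derivatives in $g$ are $O(d^{-50})$. Transposing one system multiplies norms by at most $d$. So $X$ and $\widetilde X$ are interchangeable in all the estimates below.

Fix $r\in(t,1)$ and put $X_0=\OU_r^{-1}\widetilde X$. Summing Proposition \ref{cheb} over $n$, with $\eta$ small, gives
\begin{equation}\label{Xb} \E\|X_0\|+\E\|X_0^{\Gamma_\A}\|=O(1),\qquad\|X^{\Gamma_\A}\|=O(1),\qquad\|\tr_\A(X-P)\|=O(d^{-1/2}). \end{equation}
The operator $\tr_\A(X-P)$ is Hermitian and supported on $\Sym^k(\B)$. Taking its partial trace over $\B_k$ proves the claim about $\Sigma$.

\emph{Step 2: two deterministic bounds.} Write $\widehat N$ for the transpose of $N$ on $\A\otimes\B_k$. If $N=N^\dagger=PNP$, then
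\begin{equation}\label{det} \|\Tr_{\A\B_k}N^2\|\le\frac{2d^2}k\|N\|^2,\qquad\|\widehat N\|\le d\sqrt{2/k}\,\|N^{\Gamma_\A}\|. \end{equation}
The first bound follows from $N^2\le\|N\|^2P$. For the second, put $N'=N^{\Gamma_\A}$, which also satisfies $N'=PN'P$. Every positive $D$ satisfies $D\le d\,(\Tr_{\B_k}D)\otimes\Id$. Apply this to $D=\widehat N^2$, and use $\Tr_{\B_k}\widehat N^2=\Tr_{\B_k}N'^2\le\|N'\|^2\Tr_{\B_k}P$.

\emph{Step 3: decoupling.} Write $g=rg^0+\kappa(g'+g'')$, with $g^0,g',g''$ independent standard Gaussian vectors and $r^2+2\kappa^2=1$. For every polynomial $\varphi$,
\[ \E[g_i'g_j''\varphi(g^0)\mid g]=\kappa^2(g_i-\partial_i)(g_j-\partial_j)\OU_r\varphi(g). \]
This is checked on the generating functions $e^{\langle y,g^0\rangle-|y|^2/2}$. It gives $\kappa^2\Delta\widetilde X=\E[G'_kX_0(g^0)G''_k\mid g]$. A GUE matrix is a conditional expectation of $\sqrt2$ times a Ginibre matrix. So by Jensen's inequality,
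\[ \E\|(\Delta\widetilde X)^\Gamma\|\le2\kappa^{-2}\,\E\|(Z'X_0Z'')^\Gamma\|, \]
where $Z'$ and $Z''$ are Ginibre matrices on $\A\otimes\B_k$, independent of each other and of $X_0$.

Let $N_{xy}$, $x,y\in[d^2]$, be the blocks of $N=X_0$ with respect to $\A\otimes\B_k$. The block of $(Z'NZ'')^\Gamma$ in row $(a,b)$ and column $(a',b')$ is $\sum_{x,y}Z'_{(a,b'),x}N_{xy}Z''_{y,(a',b)}$. Up to a permutation of columns, this matrix is therefore
\[ \frac1d\sum_{x,y}Z'_x\otimes Z''_y\otimes N_{xy}, \]
with independent $d\times d$ Ginibre matrices $Z'_x,Z''_y$. We apply Lemma \ref{HT} first to the $Z'_x$ and then to the $Z''_y$. Conditionally on $N$, this bounds the expected norm by
\[ \frac Cd\max\big(\|N\|,\|\widehat N\|,\|\Tr_{\A\B_k}N^2\|^{1/2}\big). \]
With \eqref{Xb} and \eqref{det}, we conclude that $\|(\Delta X)^\Gamma\|=O(k^{-1/2})$.

\emph{Step 4: computing $\Delta X$.} By Bose symmetry, $\partial_iX=\theta k\,Xe_iX$. Expanding the definition of $\Delta$ gives
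\[ \Delta X=H-\TT(X)+\theta^2k^2\sum_{i,j}e_iXe_jXe_iXe_j. \]
Since $\sum_ie_i\otimes e_i$ is $d^{-2}$ times the swap, the last sum is $d^{-4}$ times the transpose of $\widehat X^3$ on $\A\otimes\B_k$. Its image under $\Gamma$ is $d^{-4}(\widehat X^3)^{\Gamma_\A}$. By \eqref{Xb} and \eqref{det}, this has norm at most $d^{-3}\|\widehat X\|^3=O(k^{-3/2})$. Finally, $\theta^2k^2\le k$, and $\TT(X)^\Gamma=\TT(X)=O(1/k)$. The bound on $H^\Gamma$ follows.
\end{proof}

\subsection{Conclusion}

\begin{theorem}\label{th:low}
Assume \eqref{R} and fix $0<t<1$. With probability tending to $1$, both $X$ and $X^\Gamma$ are positive. Consequently,
\[ w(\cB_k^1)\sim\frac1{\sqrt k}\,\frac1d. \]
\end{theorem}

\begin{proof}
We work on $\mathcal H$, which supports both $X$ and $X^\Gamma$. The Hermitian operator $R=L+\theta(G_k-\Sigma)$ acts trivially on $\B_k$. It is invertible, since $R\approx L$. From $LX=XL=P$ we get
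\[ RXR=LP+\theta(G_k-\Sigma)P+\theta P(G_k-\Sigma)+\theta^2H. \]
Substitute $kP=\Id+\sum_{j<k}F_{jk}$, and use $F_{jk}G_k=G_jF_{jk}$. The operator $L^{(j)}=L+\theta G_j+\theta G_k$ acts trivially on $\B_j$ and $\B_k$. So with $J=\Id+\sum_{j<k}F_{jk}^\Gamma$, transposing $\B_k$ gives
\[ kRX^\Gamma R=\Big[(L+\theta G_k)+\theta G_k^\Gamma+\sum_{j<k}L^{(j)}F_{jk}^\Gamma\Big]-\theta(\Sigma J+J\Sigma)+k\theta^2H^\Gamma. \]
Both $\theta\|G\|$ and $\theta\|G^\Gamma\|$ are $o(1)$, and $L^{(j)}$ commutes with $F_{jk}^\Gamma\ge0$. The bracket is therefore at least $((1-t)^2-o(1))J$.

By \eqref{swap}, $\Id\le J\le2d\,\Id$. Proposition \ref{twist} then gives
\[ \|J^{-1/2}\,\theta(\Sigma J+J\Sigma)\,J^{-1/2}\|\le\frac{2t^2}k\big(1+\sqrt{2d}\cdot O(d^{-1/2})\big)=o(1), \]
as well as $k\theta^2\|H^\Gamma\|=o(1)$. Hence $kRX^\Gamma R\ge((1-t)^2-o(1))J$, and $X^\Gamma\ge0$.

The marginal of $X/\Tr X$ thus belongs to $\cB_k^1$. By the semicircular limit of Section \ref{s:up},
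\[ \frac{\Tr(SX)}{\Tr X}\to\frac{\int x\sum_nt^nU_n\,d\mu_{SC}}{\int\sum_nt^nU_n\,d\mu_{SC}}=t. \]
So $\sqrt k\,h_{\cB_k^1}(G)\ge t-o(1)$. It remains to let $t\to1$ and to use Theorem \ref{th:up}.
\end{proof}

\section{PPT extendibility of random-induced states}\label{s:rand}

Let $\mu_{d^2,s}$ be the law of the marginal on $\C^d\otimes\C^d$ of a uniformly distributed pure state on $\C^d\otimes\C^d\otimes\C^s$.

\begin{theorem}\label{th:rand}
Assume \eqref{R}. Let $\rho$ have law $\mu_{d^2,s}$, where $s\sim ckd^2$ for a fixed $c>0$. With probability tending to $1$:
\begin{enumerate}
\item[(i)] if $c<1/4$, then $\rho\notin\cE_k$;
\item[(ii)] if $c>1/4$, then $\rho\in\cE_k^{\all}$;
\item[(iii)] if $c<1$ and $1\le m\le\lceil k/2\rceil$, then $\rho\notin\cB_k^m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $K$ be one of these sets. For traceless Hermitian $N$, define the gauge
\[ \Phi(N)=\inf\{u>0:(\Id+N/u)/d^2\in K\}. \]
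Since $K$ contains the separable states, the Gurvits--Barnum ball \cite{GB} gives $\Phi(N)\le\|N\|_2$. Put $\bar G=G-(\tr G)\Id$. By Gaussian concentration, $\Phi(\bar G)=\E\Phi(\bar G)+O(1/d)$.

By the definition of $\Phi$, we have $h_K(G)\ge\tr G+\tr(\bar G^2)/\Phi(\bar G)$. So \eqref{triv} gives $\Phi(\bar G)\ge(1/2-o(1))\sqrt k$ for $K=\cE_k$, and Theorem \ref{th:up} gives $\Phi(\bar G)\ge(1-o(1))\sqrt k$ for $K=\cB_k^m$. The difference $\bar G-G^\circ$ acts on $\A$ only and has norm $O(1/d)$, so its gauge is $O(1/d)$. Theorem \ref{th:all} therefore gives $\Phi(\bar G)\le(1/2+o(1))\sqrt k$ for $K=\cE_k^{\all}$.

We now use two results of Aubrun, Szarek and Ye. By \cite[Proposition 3.1]{ASY}, when $d$ and $s/d^2$ tend to infinity,
\[ \E\Phi(d^2\rho-\Id)\sim\frac d{\sqrt s}\,\E\Phi(\bar G), \]
uniformly over convex bodies $K$ with $\Id/d^2$ in their interior. By \cite[Proposition 3.3]{ASY}, with inradius at least $d^{-2}$, the variable $\Phi(d^2\rho-\Id)$ is within $\eta$ of its median except with probability $O(e^{-c's}+e^{-c's\eta^2})$. This variable is bounded by $d^2$, so its median and mean differ by $o(1)$. The theorem follows, since $\rho\in K$ exactly when $\Phi(d^2\rho-\Id)\le1$.
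\end{proof}

For $1/4<c<1$, a typical state thus has a $k$-extension that is PPT across all cuts, but no Bose-symmetric $k$-extension that is PPT even on one copy.

\section{Miscellaneous questions}\label{s:misc}

\subsection{What happens when more copies are transposed?}
For $\cB_k^m$ with $m\ge2$, and so for the full hierarchy of \cite{DPS} with Bose symmetry, we have only proved that the constant is at most $1$. Whether a balanced cut lowers it further remains open. The value $1$ has a natural interpretation. The measure $(1+t^2-tx)^{-1}d\mu_{SC}(x)$ is the limiting spectral measure, in the direction of the spike, of a Wigner matrix with a rank-one spike of strength $t\le1$. The transition at $t=1$ is the one discovered for spiked models in \cite{BBP}.

\subsection{What about small $k$, and the other side of the threshold?}
Our arguments do not give the constants for a given small $k$. Also, we have not proved that random-induced states belong to $\cB_k^1$ when $c>1$. This would require finer control of the marginal of $X$.

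\appendix

\section{Comparing moments with those of a single GUE matrix}\label{a:mom}

Throughout the appendices, $p=\lceil(k+1)\log d\rceil$. A matrix $N$ of size at most $d^{k+1}$ then satisfies
\begin{equation}\label{ptr} \|N\|^{2p}\le4^p\tr(NN^\dagger)^p. \end{equation}

\subsection{Contracting tensors}
A \emph{tensor} is a family of matrices $a=(a_{\alpha_1\ldots\alpha_n})$. Declaring each index to be a row index or a column index turns $a$ into a block matrix, called a \emph{flattening}. A flattening is \emph{contiguous} if no column index precedes a row index. To \emph{contract} two indices is to set them equal and sum over them. The next observation is the mechanism behind \cite{Bu1,Bu2}.

\begin{lemma}\label{flat}
In a matrix product of tensors, contract some pairs of indices that belong to distinct factors, and flatten the result. The norm obtained is at most the product of the norms of one flattening of each factor. In that flattening, the row indices are those declared to be rows and those contracted with a factor further left.
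\end{lemma}

\begin{proof}
The block matrix is the product of these flattenings, each tensored with the identity on the indices that pass across it.
\end{proof}

A \emph{unit family} is a family of Hermitian matrices with $\sum b_\alpha^2\le\Id$. A tensor is \emph{tame} if it is a convex combination of products of unit families, in which some pairs of indices may be contracted and the others are listed in any order. By Lemma \ref{flat}, every flattening of a tame tensor has norm at most $1$.

\subsection{Genus expansion}
Wick's formula reads
\[ \E\tr(Y_{\alpha_1}\cdots Y_{\alpha_{2l}})=\sum_\lambda\delta_\lambda(\alpha)\,d^{-2g(\lambda)}. \]
The sum is over pairings $\lambda$ of $[2l]$. The genus $g(\lambda)\geq0$ is defined by requiring that $\lambda\gamma$ have $l+1-2g(\lambda)$ cycles, where $\gamma(i)=i+1\bmod2l$. Products of traces have a similar expansion, again with nonnegative weights.

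Deleting a pair of neighbouring letters does not change the weight of a pairing. Moreover, $W_\alpha$ is the alternating sum over all ways of contracting disjoint pairs of neighbours in $Y_{\alpha_1}\cdots Y_{\alpha_n}$. By inclusion--exclusion, the same expansions therefore hold for products of $W_\alpha$'s, with the sum restricted to \emph{reduced} pairings. These are the pairings in which no two neighbours from the same factor are paired.

A GUE matrix $Y$ of size $d'$ satisfies $\mathbf P(\|Y\|>2+u)\le2e^{-d'u^2/2}$, see \cite[Chapter 6]{AS}. Hence the $L^q$-norm of $\|Y\|$ is at most $2+C\sqrt{q/d'}$. Put $\xi=(\|Y\|-2)_+$. The norms of $U_n(Y)$ and of $U_n'(Y)=\sum_{i+j=n-1}U_i(Y)U_j(Y)$ are at most $(n+1)^3e^{n\sqrt\xi}$. We have $\sqrt\xi\le\epsilon+\xi/\epsilon$ and $\E e^{y\xi}\le Ce^{y^2/d'}$. So for every $\eta>0$,
\begin{equation}\label{gue} \big(\E\|U_n(Y)\|^q+\E\|U_n'(Y)\|^q\big)^{1/q}\le C_\eta e^{\eta n}\quad\text{whenever }qn\le d'/C_\eta. \end{equation}

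\begin{proof}[Proof of Lemma \ref{HT}]
Expand $\E\tr(\sum Y_\alpha\otimes b_\alpha)^{2q}$. The coefficient of each pairing is the normalized trace of a fully contracted product of unit families, so it has modulus at most $1$. The moment is thus at most $\E\tr Y_0^{2q}$. For the first claim, choose $q=o(d)$ much larger than the logarithm of the total dimension. For the second, pad the $a_u$ with zeros to make them square, and split both $Z_u$ and $a_u$ into real and imaginary parts.
\end{proof}

\begin{proof}[Proof of Proposition \ref{cheb}]
On the symmetric subspace, $\sum b_\alpha^2=\Id$, so $U_n(S)=\sum_\alpha W_\alpha\otimes b_{\alpha_1}\cdots b_{\alpha_n}$. The $2p$-th moment is a sum over reduced pairings, and again each coefficient has modulus at most $1$. It is therefore at most $\E\tr U_n(Y_0)^{2p}$. In distribution, transposing $\A$ only reverses the order of the $b_{\alpha_i}$ in each factor, so the same bound holds for the partial transpose.

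Next, decompose each monomial into Wiener chaoses. This shows that applying $\OU_r^{-1}$ to each factor multiplies the weight of a pairing by $r^{-e}$, where $e\le2pn$ is the number of letters paired outside their own factor. By \eqref{R}, $pn=o(d)$. The first claim now follows from \eqref{ptr} and \eqref{gue}.

In the same way, the $2p$-th moment of $\tr_\A U_n(S)$ is at most $\E(\tr U_n(Y_0))^{2p}$. The gradient of $\tr U_n(Y_0)$ in standard Gaussian coordinates has length at most $\|U_n'(Y_0)\|/d$. By the Gaussian Poincar\'e inequality in $L^{2p}$, the centred variable thus has $L^{2p}$-norm at most $C_\eta e^{\eta n}\sqrt p/d\le C_\eta e^{\eta n}d^{-1/2}$. As for the mean, no reduced pairing of $[n]$ has genus $0$. So $d^2\E\tr U_n(Y_0)$ is nonnegative and nonincreasing in $d$. Comparing with size $d'=\lceil\sqrt d\rceil$ and using \eqref{gue} bounds the mean by $C_\eta e^{\eta n}/d$.
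\end{proof}

\subsection{Tensors with small contiguous flattenings}
A \emph{twist} of a pairing $\lambda$ of $[2l]$ is a position $i<2l$ such that $\lambda(i)>i+1$ and $\lambda(i+1)<i$. The following is a form of the trisection lemma of \cite{Ch}.

\begin{lemma}\label{tri}
A pairing of genus $g$ has at most $2g$ twists.
\end{lemma}

\begin{proof}
Let $\tau=\lambda\gamma$, and call $j$ a descent if $\tau(j)\le j$. The descents are $2l$ and the $l$ positions $j$ with $\lambda(j+1)<j+1$. Each of the $l+1-2g$ cycles of $\tau$ contains a descent that is mapped to the minimum of that cycle. This leaves $2g$ other descents. If $i$ is a twist, then $\tau^{-1}(i)=\lambda(i)-1>i$ is a descent. It is one of the $2g$ others, because $\tau(i)<i$.
\end{proof}

\begin{lemma}\label{small}
Fix $n$ and $0<\nu\le1$. Let $a$ be a tame tensor with $n$ indices and entries acting on $\B^{\otimes k}$. Assume that its contiguous flattenings have norm at most $\nu$. Then, for $d$ large enough independently of $a$, the operator $N=\sum_\alpha W_\alpha\otimes a_\alpha$ satisfies $(\E\|N\|^{2p})^{1/2p}\le2\cdot3^n\nu$.
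\end{lemma}

\begin{proof}
The case $n=0$ is trivial. Otherwise, expand $\E\tr(NN^\dagger)^p$ over reduced pairings $\lambda$ of $[2pn]$. Call one of the $2p$ factors good if no twist has both $i$ and $i+1$ in it. In a good factor, a letter paired to the right is never immediately followed by a letter paired to the left. So a good factor contains no internal pair, and it enters Lemma \ref{flat} through a contiguous flattening of $a$ or the adjoint of one. We expand the other factors into products of unit families.

By Lemmas \ref{flat} and \ref{tri}, the coefficient of $\lambda$ has modulus at most $\nu^{2p-2g(\lambda)}$. Thus
\[ \E\tr(NN^\dagger)^p\le\nu^{2p}\sum_\lambda(\nu d)^{-2g(\lambda)}\le\nu^{2p}\,\E\tr Y^{2pn}, \]
where $Y$ is a GUE matrix of size $\lfloor\nu d\rfloor$. Since $p=o(d)$, the last moment is at most $3^{2pn}$. We conclude with \eqref{ptr}.
\end{proof}

\section{Proof of Proposition \ref{words}}\label{a:words}

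Write $M^I_{\pi,\sigma}=\sum W_\alpha\otimes a_\alpha$, where the indices of $a$ are the singletons of $\sigma$. We show that $a/C_n$ is tame for some constant $C_n$, and that the contiguous flattenings of $a$ tend to $0$ uniformly in $I$. Lemma \ref{small} then finishes the proof. The maximum over $I$ costs only a factor $2^{k/2p}\le2$ in $L^{2p}$.

Let $D_j$ be the block column $(T^j_\alpha)_{\alpha\ge1}$. We first check that, for $k\le d/2$, the block row $(D_1,\ldots,D_k)$ satisfies
\begin{equation}\label{row} \|(D_1,\ldots,D_k)\|\le\sqrt3. \end{equation}
Including $\alpha=0$ can only increase this norm. The Gram matrix $(D_i^\dagger D_j)$ then has identities on its diagonal. Its entries with $i\ne j$ on the same side of the cut are $F_{ij}/d$, and they form a matrix of norm at most $k/d$. Its other entries are the projectors $\phi_{ij}=F_{ij}^\Gamma/d$. By \eqref{swap}, summing over $i,j$ on opposite sides,
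\[ \Big|\sum_{i,j}\langle y_i,\phi_{ij}y_j\rangle\Big|\le\sum_{i,j}\|\phi_{ij}y_i\|^2\le\Big(1+\frac kd\Big)\sum_i\|y_i\|^2. \]
This proves \eqref{row}.

Now assign each $j\in[k]$, independently, to a uniformly chosen block $V$ of $\pi$. Let $\Omega_V$ be the set of those $j$ assigned to $V$, and put
\[ c^V=k^{-|V|/2}\sum_{j\in\Omega_V}\ \prod_{u\in V}T^j_{\alpha_u}, \]
with the product taken in increasing order of $u$. Then $a$ is $|\pi|^{|\pi|}$ times the expectation of $\prod_Vc^V$, contracted along the pairs of $\sigma$. The factors $c^V$ act on disjoint systems, so we may order them as we please.

If $|V|=1$, then $c^V/\sqrt3$ is a unit family by \eqref{row}. If $|V|\ge2$, then $k^{|V|/2-1}c^V$ is tame. Hence $a/C_n$ is tame. If $\pi$ has a block of size at least $3$, then even $\sqrt k\,a/C_n$ is tame, and we are done. So assume that all blocks of $\pi$ have size at most $2$. Those which are pairs of $\sigma$ contribute scalars in $[0,1]$.

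\emph{(i)} Some pair $V=\{u<u'\}$ of $\pi$ is not a pair of $\sigma$. Any flattening of $c^V$ in which $u$ is a row index has the form $k^{-1}\sum_j(D_j\otimes\Id)N_j$, with $\|N_j\|\le1$. By \eqref{row}, its norm is at most $\sqrt{3/k}$. Taking adjoints, the same holds if $u'$ is a column index. Given a contiguous flattening of $a$, we can always arrange for one of these two situations to occur in Lemma \ref{flat}:
\begin{itemize}
\item If $u$ is paired by $\sigma$, place $c^V$ last. Then $u$ is a row index.
\item Otherwise, if $u'$ is paired by $\sigma$, place $c^V$ first. Then $u'$ is a column index.
\item If neither is paired, then by contiguity $u$ is a row index or $u'$ is a column index.
\end{itemize}
All the other factors contribute at most $\sqrt3$ each. So the flattening has norm $O(k^{-1/2})$.

\emph{(ii)} By (i), we may assume that $\pi\preceq\sigma$ and $\pi\ne\sigma$. Some pair of $\sigma$ then joins two singletons $V,V'$ of $\pi$. Since $I=\emptyset$, contracting $c^V$ with $c^{V'}$ gives
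\[ \frac1k\sum_{i\in\Omega_V,\ j\in\Omega_{V'}}\Big(\frac{F_{ij}}d-\frac{\Id}{d^2}\Big). \]
This has norm at most $2k/d$, which tends to $0$. \qed

\end{document}
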